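# Mean Shift Optimization and Its Selection Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Mean shift optimization moves each member of a population to the average of its neighbors, weighted by a target function divided by the local density. It was proposed as a way to find all local maxima of the target. This paper asks how strongly the weights must favor good points. Let $\lambda$ be the window radius and $\alpha$ the power to which the target is raised. Targets are smooth, have nondegenerate critical points, and increase inward at the boundary. On the line, with the flat kernel, finite precision, and $N$ uniform random points satisfying $C\log(1/\lambda)\le N\lambda\le\log^{2-\gamma}(1/\lambda)$, there is a threshold at $\alpha=1/\lambda$, up to logarithmic factors. Above it, points starting away from the minima climb their hills. Below it, every point stays close to its starting position forever. Under weak selection, larger nearly uniform populations also freeze after a vanishing fraction of their members is deleted. The proof uses an exact solution in which gaps double at each iteration. In every dimension, with truncated kernels, finite precision, and dense random populations, selection polynomial in $N$ produces exactly one cluster per local maximum.**

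*Index Terms*—**Mean shift, blurring process, global optimization, selection pressure, premature convergence, consensus-based optimization.**

## I. Introduction

Let $f$ be a positive *target function*, and let the *population* $S$ be a list of $N$ points of $R^n$, counted with multiplicity. Given a kernel $K$ and a radius $\lambda$, write $K_\lambda(x)=K(x/\lambda)$ and

$$p(s)=\sum_{s'\in S}K_\lambda(s'-s),\qquad w(s)=\frac{f(s)^\alpha}{p(s)},\qquad m(x)=\frac{\sum_{s\in S}K_\lambda(s-x)w(s)s}{\sum_{s\in S}K_\lambda(s-x)w(s)}.\tag{1}$$

*Mean shift optimization* replaces all members $s$ by $m(s)$ at once, recomputes the weights, and repeats. We call $\alpha>0$ the *selection*.

Cheng [1, Section VI] derived this algorithm, with $\alpha=1$, from the blurring process of [2]. The division by $p$ was meant to cancel irregularities of the population. He suggested, on the evidence of an experiment on the line, that the algorithm finds every local maximum of $f$. Since $f^\alpha$ has the same maxima as $f$, the suggestion applies equally to all $\alpha$.

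The existing theory does not decide this question. Convergence results for blurring, such as [3], concern fixed weights and involve no target. The consistency theorems of [4] keep the data fixed. Consensus-based optimization also averages with weights $f^\alpha$, but its global convergence theory [5] uses noise and a single mean for the whole population. The closest work is the kernel-localized version of Bungert, Roith, and Wacker [6]. Their convergence theorem for optimization assumes an infinite population, infinite selection, and a strongly convex objective.

We treat finite populations, finite selection, and targets with many maxima. Cheng's suggestion turns out to be false for weak selection and true for strong selection, under the conditions stated below. For the flat kernel on the line, and random populations not much denser than is needed to connect the windows, we locate the transition up to logarithmic factors.

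Section II fixes the setting. Section III constructs an exact solution and proves that errors grow hardly faster than its gaps. Section IV derives failure under weak selection. Section V proves success under strong selection and states the threshold. Section VI gives two success theorems in arbitrary dimension.

## II. The Setting

### A. Kernels, Targets, and Precision

The search region $\Omega$ is a closed ball, which on the line is $[0,1]$. We assume that $\varphi=\log f$ is $C^2$ near $\Omega$, and we write $\Lambda=\log(1/\lambda)$. A *random population* consists of $N$ independent uniform points of $\Omega$. *With high probability* means with probability tending to one as $\lambda\to0$.

DEFINITION 1. *The* flat kernel $F$ *is the indicator of the closed unit ball. A kernel $K$ is* truncated *if $\kappa F\le K\le F$ for some $\kappa>0$. A target is* regular *if the critical points of $\varphi$ are nondegenerate and $\nabla\varphi$ points strictly into $\Omega$ on its boundary.* □

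The truncated Gaussian kernels of [1] are included. On the line, the endpoints count as local minima of a regular target. The *hill* of a local maximum is the interval between the two adjacent minima.

DEFINITION 2. *Let $1/h\ge2$ be an integer. The process has* precision $h$ *if the initial points and all computed means are rounded, coordinate by coordinate, to the nearest multiple of $h$, with ties rounded upward. Precision $h=0$ means exact arithmetic.* □

Finite precision is also assumed in the halting theorem of [1]. Our failure theorems hold both with and without it.

### B. Walls

CLAIM 1. On the line, with $K=F$, the following hold.

1) An iteration preserves the order of the members and moves each by at most $\lambda$.
2) If two consecutive members are more than $\lambda$ apart, they remain so. We call such a gap a *wall*.
3) The members between two walls, or between a wall and an end of the population, never leave their current convex hull.

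PROOF. Sliding a window to the right removes its leftmost points and adds points on the right, so $m$ is nondecreasing. Rounding is nondecreasing as well. A rounded mean lies between the extreme members of its window, and no member sees across a wall. □

## III. An Exact Solution and Its Stability

Throughout this section, $n=1$, $K=F$, and lengths are measured in units of $\lambda$.

### A. Doubling Gaps

Following Blondel, Hendrickx, and Tsitsiklis [7], we describe a population by a nondecreasing function $X$ of a real *label* $u$, with Lebesgue measure as mass. We call $X$ an *arrangement*. Values at a discrete set of labels are ignored. Put

$$W_X(u)=\{v:|X(v)-X(u)|\le1\}.$$

When $f^\alpha$ is proportional to $e^{ax}$, one iteration is

$$T_aX(u)=\frac{\int_{W_X(u)}X(v)\,e^{aX(v)}|W_X(v)|^{-1}dv}{\int_{W_X(u)}e^{aX(v)}|W_X(v)|^{-1}dv}.\tag{2}$$

The operator $T_a$ commutes with adding a constant to $X$. It sends the uniform arrangement $u$ to $u+v_a$, for a constant $v_a$ with $|v_a|<1$.

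For $0<s<1$ and $|u|<1$, define

$$Z_s(u)=\frac{u}{1+s},\qquad Y_s(u)=\operatorname{sign}(u)\max(|u|-s,0).$$

Extend both by the rule $Y(u+2)=Y(u)+2$. The arrangement $Z_s$ is uniform except for slits of half-width $s/(1+s)$ at the odd integers. The arrangement $Y_s$ has an atom at each even integer and a gap of width $2s$ at each odd integer.

THEOREM 1. *For $0<s\le1/3$,*

$$T_0Z_s=Y_s,\qquad T_0Y_s=Y_{2s}.$$

*For $|a|\le1$, the same identities hold for $T_a-v_a$, up to an error $O(|a|s)$.*

PROOF. Let $Y$ be $Z_s$ or $Y_s$. No window has an atom on its boundary, so each window contains exactly one period. Thus $W_Y(u)$ has endpoints $r-2$ and $r$ for some $r=r(u)$, and the balancing factor is constant. The function $Y(v)-v$ is odd and has period two. Hence $T_0Y(u)=r-1$.

By symmetry, take $0<u<1$. For $Z_s$, the edge $Z_s(u)+1$ lies in a slit when $u\le s$, and then $r=1$. Otherwise $r=1+u-s$. For $Y_s$, the edge lies in a gap when $u\le2s$, and otherwise $r=1+u-2s$. This proves the identities.

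The derivative of $T_aY(u)$ with respect to $a$ is the weighted variance of $Y$ on $W_Y(u)$. We have $|Y(v)-v|\le s$, and the endpoints of $W_Y(u)$ are within $2s$ of $u\pm1$. The variance therefore differs by $O(s)$ from its value for the uniform arrangement. Integration in $a$ finishes the proof. □

Arbitrarily thin slits thus grow into walls. Balancing has no effect on them, because every window contains the same mass.

### B. Growth of Errors

Define

$$Ae(u)=\frac12\int_{-1}^1e(u+y)\,dy,\qquad Be(u)=\frac12\int_{-1}^1y\,e(u+y)\,dy.$$

We work on a bounded interval of labels. Each iteration shortens the interval on which our estimates hold by four at each end.

LEMMA 1. *Let $0<s\le1/3$ and $|a|\le1$. Let $X=Y_s+e$ be an arrangement with $|e|\le\varepsilon<s/4$. Let $b^+(u)$ and $b^-(u)$ be the displacements of the right and left endpoints of $W_X(u)$ from those of $W_{Y_s}(u)$. Then $|b^\pm|\le2\varepsilon$, and*

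$$T_aX-T_aY_s=\frac{b^++b^-}{2}+Ae-\frac12B(b^+-b^-)+O\big((s+|a|)\varepsilon\big).\tag{3}$$

*If $u$ is at least $5s$ from every integer, then*

$$b^\pm(u)=e(u)-e^\pm(u),\tag{4}$$

*where $e^\pm(u)$ lies between the infimum and the supremum of $e$ on $[u\pm1-3s,\,u\pm1+3s]$.*

PROOF. Write $Y=Y_s$. The right endpoint of $W_X(u)$ lies between the values of $y\mapsto\sup\{v:Y(v)\le y\}$ at $y=Y(u)+1\pm2\varepsilon$. This function is 1-Lipschitz between consecutive even integers, and $Y(u)+1$ is at least $s$ from every even integer. Hence $|b^+|\le2\varepsilon$. The left endpoint is treated in the same way. In particular, $W_X(u)$ contains only labels within two of $u$.

Fix $u$ and put $\mu=T_aY(u)$. Multiply the weights in (2), for both arrangements, by the constant that gives $w_Y$ integral one on $W_Y(u)$. On the labels involved,

$$w_Y=\tfrac12+O(|a|),\qquad Y(v)-\mu=v-u+O(s+|a|),$$

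$$\frac{w_X}{w_Y}=\frac{2\exp(ae)}{2+b^+-b^-}=1-\frac{b^+-b^-}{2}+O\big((s+|a|)\varepsilon\big).$$

Compare $\int_{W_X(u)}(X-\mu)w_X$ with $\int_{W_Y(u)}(Y-\mu)w_Y=0$. Changing the endpoints, the positions, and the weights gives the three main terms of (3), in that order. The denominator $\int_{W_X(u)}w_X$ is $1+O(\varepsilon)$. This proves (3).

Now let $u$ be at least $5s$ from the integers, and let $r$ be the right endpoint of $W_X(u)$. Then $|r-u-1|<5s/2$. The function $Y$ is continuous with slope one between $r$ and the unperturbed endpoint, so $Y(r)=Y(u)+1+b^+$. From $X(r-)\le X(u)+1\le X(r+)$ we obtain

$$e(r-)\le e(u)-b^+\le e(r+).$$

This is (4) for $b^+$, and the proof for $b^-$ is identical. □

A direct bound from (3) lets errors grow faster than the gaps. The next lemma recovers the factor two. Its first step is a Fourier analysis of the uniform state, of the kind used for unbalanced opinion dynamics in [8].

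LEMMA 2. *There is an absolute constant $C$, and for each $k\ge1$ there are $\zeta_k,C_k>0$, with the following property. Let $s_j=2^js_0$ and $\max(s_k,|a|)\le\zeta_k$. Let $X_j=Y_{s_j}+e_j$ be arrangements, and put $\varepsilon_j=\sup|e_j|$. Suppose that, for $j<k$,*

$$\varepsilon_j<s_j/4,\qquad |X_{j+1}-T_aX_j|+|T_aY_{s_j}-Y_{s_{j+1}}|\le\theta.$$

*Then*

$$\varepsilon_k\le Ck^42^k\varepsilon_0+C_k\theta.\tag{5}$$

PROOF. *The linear operator.* Substituting $e^\pm(u)=e(u\pm1)$ in (3) and (4) gives $L=D+A+BE$, where

$$De(u)=e(u)-\frac{e(u+1)+e(u-1)}2,\qquad Ee(u)=\frac{e(u+1)-e(u-1)}2.$$

At frequency $\xi$, put $z=(\sin\xi)/\xi$ and $c=-\cos\xi$. The Fourier multipliers are

$$\hat D=1+c,\qquad \hat L=1+(z+c)(1-z).$$

Since $-1/4\le z\le1$, we have

$$-25/16\le(z+c)(1-z)\le(1+c)^2/4\le1.$$

Thus $|\hat L|\le2$ and $|\hat D|\le2$. Also $|\hat L-\hat D|\le3|z|$. By Plancherel's theorem, $L^j-D^j$ is convolution with a function of $L^2$ norm $O(j2^j)$, supported in $[-2j,2j]$. By the Cauchy–Schwarz inequality, $L^j$ is convolution with a measure of total variation at most

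$$C(j+1)^22^j.\tag{6}$$

*Oscillation.* Put $s=\max(s_k,|a|)$. Let $\rho$ stand for any quantity bounded by $C_k(s\varepsilon_0+\theta)$. Equation (3) first gives the crude bound $\varepsilon_j\le C_k(\varepsilon_0+\theta)$.

Let $U_j$ be the set of labels at least $6(j+1)s$ from every integer. Define

$$\omega_j=\sup\{|e_j(u)-e_j(u')|:u,u'\in U_j,\ |u-u'|\le6(k-j)s\}.$$

On $U_{j+1}$, equations (3) and (4) express $e_{j+1}$ as the sum of $e_j-(e_j^++e_j^-)/2$, a function with Lipschitz constant $O(\varepsilon_j)$, and an error $\rho$. For a pair $u,u'$ admitted in $\omega_{j+1}$, each of $e_j$, $e_j^+$, and $e_j^-$ changes by at most $\omega_j$. Hence $\omega_{j+1}\le2\omega_j+\rho$, and

$$\omega_j\le2^{j+1}\varepsilon_0+\rho.\tag{7}$$

*Local averages.* Let $\|e\|_*$ be the supremum of $\int|e|$ over unit intervals. On $U_{j+1}$, the value $e_j^\pm(u)$ is within $\omega_j$ of $e_j(u\pm1)$. The complement of $U_{j+1}$ has measure $O(ks)$ in each unit interval. Consequently,

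$$\|b_j^\pm\|_*\le2\|e_j\|_*+\omega_j+\rho,\qquad \|e_{j+1}-Le_j\|_*\le2\omega_j+\rho.$$

Write $e_j=L^je_0+\sum_{i<j}L^{j-1-i}(e_{i+1}-Le_i)$. Then (6) and (7) give

$$\|e_j\|_*\le Ck^32^j\varepsilon_0+\rho.$$

*The supremum.* The first term of (3) is at most $2\varepsilon_j$ everywhere. The next two are bounded by $\|e_j\|_*$ and $\|b_j^\pm\|_*$. Therefore

$$\varepsilon_{j+1}\le2\varepsilon_j+Ck^32^j\varepsilon_0+\rho.$$

Summing this recurrence gives (5), once $\zeta_k$ is small enough to absorb $C_ks\varepsilon_0$. □

### C. From Slits to a Wall

We return to a finite population and a general target.

LEMMA 3. *Fix $f$ and $0<\eta<1$. For a sufficiently large integer $t$, put $\sigma=\frac23\,2^{-t}$ and $R=4t+11$. Suppose that*

$$\nu+\alpha\lambda^2+h/\lambda\le\sigma^{1+\eta},\qquad \alpha\lambda\le\sigma^\eta.\tag{8}$$

*Identify a subinterval of $\Omega$ with $[-R,R]$, in units of $\lambda$. Assume that the population in it, before rounding, satisfies the following for some $M>0$.*

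1) *The slits of half-width $\sigma/(1+\sigma)$ at the odd integers are empty.*
2) *Every interval $I$ of length at most one that avoids the slits contains $M|I|$ members, up to an error $\nu M$.*

*Then, after $t+1$ iterations, a wall separates the members that started on opposite sides of the slit at $1$.*

PROOF. For each even $i$ with $|i|<R$, divide the label interval $(i-1,i+1)$ equally, in order, among the members located in $(i-1,i+1)$. Applying 2) to a single occupied point gives $\nu\ge1/M$. The resulting arrangement is therefore $X_0=Z_\sigma+O(\nu+h/\lambda)$, and the label lengths of different members agree up to a factor $1+O(\nu)$.

During $t+1$ iterations these members stay in $[-3R,3R]$. There $f^\alpha$ is a constant multiple of $e^{ax}(1+O(\alpha\lambda^2R^2))$, with $a=O(\alpha\lambda)$. Put

$$\theta=\nu+h/\lambda+\alpha\lambda^2R^2.$$

Let $X_j$ be the arrangement after $j$ iterations, minus $jv_a$. As long as the hypothesis of Lemma 1 holds, order preservation keeps unlabeled members out of all the windows used. Thus

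$$X_{j+1}=T_aX_j+O(\theta).$$

For $1\le j\le t+1$, put $\sigma_j=2^{j-1}\sigma$ and

$$q_j=\frac1{\sigma_j}\sup_{|u|<R-4j}|X_j(u)-Y_{\sigma_j}(u)|,\qquad \beta=\frac\theta\sigma+|a|.$$

By (8), $\beta=O(R^2\sigma^\eta)$. The generalized inverse of $Z_\sigma$ is Lipschitz, so the window endpoints for $X_0$ and $Z_\sigma$ differ by $O(\theta)$. Theorem 1 then gives $q_1=O(\beta)$. While $q_j<1/4$, Theorem 1 and Lemma 1 give

$$q_{j+1}\le C(q_j+\beta).\tag{9}$$

Choose $k$, depending only on $\eta$, so that the factor $Ck^4$ in (5) is at most $2^{\eta k/2}$. As long as $\sigma_{j+k}\le\zeta_k$, Lemma 2 gives

$$q_{j+k}\le2^{\eta k/2}q_j+C_k\beta.$$

Use (9) within each block of $k$ steps and for the bounded number of final steps. Induction yields

$$q_j\le C\,2^{\eta t/2}\beta=O(R^2\sigma^{\eta/2}).$$

This tends to zero as $t\to\infty$, which also justifies the hypothesis $q_j<1/4$ throughout.

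Finally, $\sigma_{t+1}=2/3$, and $Y_{2/3}$ jumps by $4/3$ at the label $1$. For large $t$, the jump of $X_{t+1}$ there exceeds one. □

## IV. Weak Selection

We return to the original unit of length. In this section, $n=1$ and $K=F$, and the target need not be regular.

### A. Populations of Any Size

THEOREM 2. *Fix $f$ and $0<\eta<1$. Suppose that every interval $I\subset[0,1]$ of length at most $\lambda$ contains $N|I|$ members, up to an error $\nu N\lambda$. Let $\sigma$ be sufficiently small and satisfy (8). Then one can delete a fraction $O(\sigma)$ of the population so that no remaining member ever moves more than $O(\lambda\log(1/\sigma))$ from its starting position.*

PROOF. Increase $\sigma$ by a factor of at most two so that it has the form required in Lemma 3. Delete the members within $\lambda\sigma/(1+\sigma)$ of the odd multiples of $\lambda$. They form a fraction $O(\sigma+\nu)=O(\sigma)$.

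By Lemma 3, every slit except $O(t)$ near the endpoints becomes a wall after $t+1=O(\log(1/\sigma))$ iterations. Claim 1 bounds the movement before and after that time. □

EXAMPLE 1. Take Cheng's value $\alpha=1$, exact arithmetic, and a random population of size $N=\lceil\lambda^{-5}\rceil$. With high probability, $\nu=O(\lambda^2\sqrt\Lambda)$. Theorem 2 applies with $\sigma=\lambda^{3/2}$ and $\eta=1/4$.

For the population after deletion, expanding (1) at points at least $2\lambda$ from the endpoints gives

$$m(x)-x=\tfrac13\lambda^2\varphi'(x)+O(\lambda^{5/2}).$$

The initial shifts are thus accurate gradient steps. If the data were held fixed, repeating them would climb the hills. The failure comes from moving the data. □

### B. Random Populations

When windows are not too crowded, the required slits occur by chance.

THEOREM 3. *Fix $f$ and $0<\gamma<1$. Let the population be random, with*

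$$\Lambda\le N\lambda\le\Lambda^{2-\gamma},\qquad \alpha\lambda\le\Lambda^{-\gamma},\qquad 0\le h\le1/N.$$

*With high probability, no member ever moves more than*

$$C\lambda\exp(\Lambda^{1-\gamma/4})=\lambda^{1-o(1)}\tag{10}$$

*from its starting position.*

PROOF. Put $M=N\lambda$ and $\eta=\gamma/10$. Choose $\sigma=\frac23\,2^{-t}$ between $M^{-1/2+\eta}$ and twice that number, and put $\nu=\sigma^{1+\eta}/3$. Then (8) holds for small $\lambda$. Moreover, $R=O(\log M)$ and $\nu^2M\ge M^\eta/9$.

First replace the population by a Poisson process of intensity $N$. Divide $[0,1]$ into blocks of length $2R\lambda$. Call a block *good* if it satisfies 1) and 2) of Lemma 3. Different blocks are good independently.

The slits of a block are empty with probability at least $\exp(-CR\sigma M)$. Given this, Kolmogorov's maximal inequality shows that 2) fails with probability at most $8R/(\nu^2M)=o(1)$. Since

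$$R\sigma M=O(M^{1/2+\eta}\log M)=o(\Lambda^{1-\gamma/4}),$$

a block is good with probability at least $\exp(-\frac12\Lambda^{1-\gamma/4})$.

An interval of length $\lambda\exp(\Lambda^{1-\gamma/4})$ therefore contains no good block with probability at most $\exp(-\Lambda^2)$. At most $1/\lambda$ such intervals cover $[0,1]$. Conditioning the Poisson process on having $N$ points multiplies the failure probability by $O(\sqrt N)$, so it still tends to zero.

Every good block produces a wall within $O(\log M)$ iterations. Claim 1 now gives (10). □

In particular, the population is asymptotically uniform at all times. The share of members near the global maximum stays what it was before the algorithm began.

## V. Strong Selection on the Line

### A. Climbing Without Losing Contact

A member can climb only while some better member remains in its window. We show that strong selection preserves this contact.

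THEOREM 4. *Let $n=1$, let $K$ be truncated, and let $f$ be regular. For each sufficiently small $\delta>0$, there is a constant $C$ such that the following holds for small $\lambda$ and $h>0$. Suppose that the rounded initial population meets every subinterval of $[0,1]$ of length $\lambda/4$, and has at most $2N\lambda$ members in every interval of length $\lambda$. If*

$$\alpha\ge C\min(N,\lambda^{-2})\log(N/h),\tag{11}$$

*then every member starting at least $\delta$ from the local minima comes within $\delta/2$ of the top of its hill in at most $T=\lceil4/\lambda\rceil$ iterations. If $\alpha\ge CN\log(N/h)$, it then stays within $\delta$ of that top forever.*

PROOF. Let $S_t$ be the population at time $t$, and let $m_t$ be the rounded mean. Consider a rising slope from a minimum $u$ to a maximum $z$. Falling slopes are symmetric. Put $J=[u+\delta/2,z-\delta/2]$. For small $\lambda$, we have $\varphi'\ge c>0$ within $10\lambda$ of $J$.

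*Where a member lands.* Let $r_t(x)$ be the largest point of $S_t$ not exceeding $x+\lambda$. Choose $\varepsilon=C'\log(N/h)/\alpha$ with $C'$ so large that

$$\kappa^{-2}N^2e^{-c\alpha\varepsilon}<h/4.$$

By (11), we may assume $\varepsilon<\lambda/8$.

Let $x\in S_t$ be within $4\lambda$ of $J$. Since $\kappa\le p\le N$, the members to the left of $r_t(x)-\varepsilon$ carry less than $h/4$ of the weight in its mean. They change that mean by less than $h/2$. All members lie on the rounding grid, so there is $\ell\in S_t$ with

$$r_t(x)-\varepsilon\le\ell\le m_t(x)\le r_t(x).\tag{12}$$

*Barriers.* Call an open interval a *barrier* if it is longer than $\varepsilon$, lies within $3\lambda$ of $J$, and contains no point of $S_0$. A barrier is empty at all times. Indeed, if it is empty at time $t$, then $\ell$ and $r_t(x)$ in (12) lie on the same side of it.

If $\alpha\ge CN\log(N/h)$, then $(2N\lambda+1)\varepsilon<\lambda/8$. Every interval of length $\lambda/8$ within $3\lambda$ of $J$ then contains a barrier. In the other case of (11), $T\varepsilon\le\lambda/8$. Both cases have the following consequence.

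(∗) A sequence of at most $T+1$ points of $\bigcup_tS_t$ that starts within $2\lambda$ of $J$, and drops by at most $\varepsilon$ at each step, never falls more than $\lambda/8$ below its start.

*Contact.* Let $t\le T$ and $x\in S_t\cap J$. We claim that

$$r_t(x)\ge x+\lambda/2.\tag{13}$$

Put $y_t=x$. Working backward with (12), choose $y_j\in S_j$ such that

$$y_{j+1}-\varepsilon\le y_j\le y_{j+1}.$$

By (∗), all these points lie in $[x-\lambda/8,x]$, so (12) applies at every stage.

Put $z_j=r_j(y_j)$. The point $m_j(y_j)$ belongs to $S_{j+1}$ and satisfies

$$z_j-\varepsilon\le m_j(y_j)\le y_j+\lambda\le y_{j+1}+\lambda.$$

Hence $z_{j+1}\ge z_j-\varepsilon$. Initially $z_0\ge y_0+3\lambda/4$. A second application of (∗) gives

$$z_t\ge z_0-\lambda/8\ge x+\lambda/2,$$

which is (13).

By (12) and (13), every member in $J$ advances by between $\lambda/4$ and $\lambda$ in each of the first $T$ iterations. This proves the first assertion.

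For the second, there is a barrier in $(z-\delta,z-\delta/2)$. By (12), a member near it moves left by at most $\varepsilon$, so no member crosses it leftward. A barrier on the other slope completes the confinement. □

### B. The Threshold

THEOREM 5. *Let $n=1$ and $K=F$, and let $f$ be regular. Fix $0<\gamma<1$ and a small $\delta>0$. Run mean shift optimization with precision $N^{-5}$ from a random population with*

$$C_0\Lambda\le N\lambda\le\Lambda^{2-\gamma},$$

*where $C_0$ is a sufficiently large absolute constant. With high probability, the following hold.*

1) *If $\alpha\le\lambda^{-1}\Lambda^{-\gamma}$, every member stays within $\lambda^{1-o(1)}$ of its starting position forever.*
2) *If $\alpha\ge\lambda^{-1}\Lambda^3$, every member starting at least $\delta$ from the local minima is within $\delta$ of the top of its hill at all times $t\ge\lceil4/\lambda\rceil$.*

PROOF. Part 1) is Theorem 3. For 2), Chernoff's inequality and a union bound show that the population satisfies the hypotheses of Theorem 4 with high probability. Also $N\log(N/h)=O(\lambda^{-1}\Lambda^{3-\gamma})=o(\alpha)$. □

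## VI. Strong Selection in Any Dimension

### A. Truncated Kernels

Under very strong selection, the process follows the best-neighbor trees of Koontz, Narendra, and Fukunaga [9]. Cheng's suggestion then holds literally.

THEOREM 6. *Let $K$ be truncated and $f$ regular, in any dimension $n$. Let the population be random, with $N\to\infty$ and $N\lambda^n\ge C\log N$ for a sufficiently large $C$ depending on $f$ and $\Omega$. Let $h=N^{-5}$ and $\alpha\ge N^5$. With high probability, the process halts within $N$ iterations. It then has exactly one cluster within $\lambda/4$ of each local maximum, and no other cluster.*

PROOF. Near each point of $\Omega$, some first or second directional derivative of $\varphi$ is bounded away from zero. Thus $\{|\varphi-b|\le\Delta\}$ has volume $O(\sqrt\Delta)$, uniformly in $b$. A union bound over pairs shows that, with high probability, the values of $\varphi$ on the rounded initial population $S_0$ differ pairwise by at least $C'N^{-5}\log N$.

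Take $C'$ large. In any population supported on $S_0$, each mean is then within $h/4$ of the best point of its window, and is rounded to that point. Let $g(s)$ be the best point of $S_0$ within $\lambda$ of $s$. By induction, the member starting at $s$ is at $g^t(s)$ at time $t$. Indeed, the next point required, $g(g^t(s))=g^t(g(s))$, is occupied. Each move increases $\varphi$, so the process halts within $N$ iterations. Its clusters are the fixed points of $g$.

We claim that for some $0<c<1/4$ and all small $\lambda$, every $x\in S_0$ at least $\lambda/4$ from the local maxima admits $y\in\Omega$ such that

$$\|y-x\|\le\lambda/2,\qquad \varphi>\varphi(x)\ \text{ within distance }c\lambda\text{ of }y.$$

If $\|\nabla\varphi(x)\|\ge C_1\lambda$ with $C_1$ large, move $\lambda/2$ along the gradient. Regularity and $h=o(\lambda)$ ensure that this point lies in $\Omega$. Otherwise $x$ is within $O(\lambda)$ of a critical point $z$. The functions $\lambda^{-2}(\varphi(z+\lambda\xi)-\varphi(z))$ converge uniformly on bounded sets to a nondegenerate quadratic form. This form has no local maximum, except at the origin when $z$ is a maximum. Compactness proves the claim.

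With high probability, every point of $\Omega$ is within $c\lambda$ of $S_0$. All fixed points of $g$ therefore lie within $\lambda/4$ of local maxima. Two near the same maximum would see each other, so there is at most one.

For existence, take the best point of $S_0$ within $2\lambda$ of a local maximum $z$. Its value is at least $\varphi(z)-O(c^2\lambda^2)$. If $c$ is small, it lies within $\lambda/4$ of $z$, and hence is fixed by $g$. □

### B. The Gaussian Kernel

For the Gaussian kernel, a selection of order $\lambda^{-2}$ brings members to their maxima in any dimension, without rounding. The link between such weighted means and proximal steps appears in [6], [10]. Here it must be maintained while the population itself moves.

THEOREM 7. *Let $K(x)=e^{-\|x\|^2}$ and $h=0$, and let $f$ be regular. Let $Q\subset\Omega$ be a compact set whose gradient ascent curves all end at local maxima, and let $\delta>0$. There are $c,C,T_0>0$ with the following property. Suppose that every point of $\Omega$ is within $\rho$ of $S\subset\Omega$. Put*

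$$\varepsilon=\rho+\lambda\sqrt{\log N},\qquad \tau=\alpha\lambda^2/2.$$

*If $\varepsilon<1$ and $C/\log(1/\varepsilon)\le\tau\le c$, then at iteration $\lceil T_0/\tau\rceil$ every member that started in $Q$ is within $\delta$ of the end of its gradient ascent curve.*

PROOF. Let $P(x)$ maximize $\varphi(s)-\|s-x\|^2/(2\tau)$ over $s\in\Omega$. For small $c$, the Hessian of this function lies between $-3I/(2\tau)$ and $-I/(2\tau)$. Regularity puts the maximizer in the interior. Thus

$$P(x)=x+\tau\nabla\varphi(P(x)),$$

and $P$ is 2-Lipschitz.

Suppose that some member lies within $d$ of $P(x)$. Since $1\le p\le N$, the normalized weight of a member $s$ in $m(x)$ is at most

$$N\exp\left(\frac{3d^2-\|s-P(x)\|^2}{2\lambda^2}\right).$$

The weighted average of $\exp(\|s-P(x)\|^2/(2\lambda^2))$ is therefore at most $N^2\exp(3d^2/(2\lambda^2))$. Jensen's inequality gives

$$\|m(x)-P(x)\|\le2d+2\lambda\sqrt{\log N}.\tag{14}$$

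Let $x_i(t)$ start at $s_i$, and put $e_t=\max_i\|x_i(t)-P^t(s_i)\|$. Choose $s_j$ within $\rho$ of $P(s_i)$. Then $x_j(t)$ is within $3e_t+2^t\rho$ of $P(x_i(t))$. By (14),

$$e_{t+1}\le8e_t+2^{t+1}\varepsilon,$$

so $e_t\le8^t\varepsilon$.

Choose $T_0$ so that all gradient curves from $Q$ are within $\delta/3$ of their ends from time $T_0$ onward. Put $t=\lceil T_0/\tau\rceil$. The map $P$ is the implicit Euler step for these curves, so its accumulated error is $O(\tau)$. This is less than $\delta/3$ if $c$ is small. If $C$ is large, the hypotheses give $e_t\le8\sqrt\varepsilon<\delta/3$. □

## VII. Concluding Remarks

Two effects compete in mean shift optimization with the flat kernel. Under weak selection, the target moves a point by a fraction of order $\alpha\lambda$ of a window in each iteration. Meanwhile, suitably placed gaps double, and density balancing does not detect them. Once a gap exceeds the window radius, no further iteration repairs it. Under strong selection, each member moves to the front of its window and keeps the member ahead in sight. Theorem 5 places the change between these behaviors at $\alpha\lambda=1$, up to logarithmic factors.

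The results have several limits. Failure is proved only for the flat kernel on the line, so it does not cover the truncated Gaussian used in the experiment of [1]. For windows more crowded than those of Theorem 3, we prove failure only after a small deletion. Theorems 4 and 6 use rounding to remove exponentially small pulls. The selections in Section VI are sufficient, and we do not know the threshold in higher dimensions.
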